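\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{J}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\init}{\mathit{in}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\plain}{\mathsf{plain}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\clock}{\mathsf{clock}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\rot}{\mathsf{rot}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\tour}{\mathsf{tour}}
\newcommand{\back}{\mathsf{back}}

\begin{document}
\title{The Complexity of Coverage with Hidden Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
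We consider the testing of a finite non-deterministic system by a tester that
cannot see which coverage goals it has reached, and that must guarantee
coverage on every run. Whether all goals can be covered is decidable in
EXPTIME. We show that deciding whether a given number of goals can be covered
is 2EXPTIME-complete, even when the goals are the individual states. The jump
has a sharp threshold. Fix rationals $0<\mu,\nu<1$. For systems with $P$ goals,
distinguishing coverage at least $P-P^\nu$ from coverage at most $P^\mu$ is
EXPTIME-complete if $\mu+\nu\le1$, and 2EXPTIME-complete if $\mu+\nu>1$. For
testers that observe nothing, the two cases are PSPACE-complete and
EXPSPACE-complete. We also prove, unconditionally, that for some constant $c$
no exponential-time algorithm distinguishes $n$-state systems in which $99\%$
of the states can be covered from those in which at most $(\log n)^c$ can be
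covered. A reset input removes the extra exponential.
\end{abstract}

\section{Introduction}

Coverage goals usually refer to the inside of a system: its states, branches or
statements. A black-box tester sees only the outside. If the system is
deterministic, the tester can work out from a model which goals its inputs have
reached. If the system is non-deterministic, it may never find out. In this
paper we ask how hard it is to guarantee a level of coverage that the tester
cannot observe.

Chatterjee, de Alfaro and Majumdar~\cite{CAM} modeled coverage as a game between
a tester and a system. They proved that maximal coverage is PSPACE-complete
under perfect information, and coNP-complete if the system can also be
re-initialized. For imperfect information they state that the problem is
EXPTIME-complete, by a subset construction followed by their
perfect-information algorithm. That argument needs each set of possible states
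to have a well-defined label, as it does when the observations reveal the
goals. We show that the EXPTIME bound fails without this assumption.

With hidden goals, full coverage is still in EXPTIME, since one can run a subset
construction for each goal. Partial coverage is different, because the goals
that are missed may depend on the run. We prove that maximal coverage is
2EXPTIME-complete, and EXPSPACE-complete for a \emph{blind} tester, which is
just an input sequence. The lower bounds hold for \emph{state coverage}, where
each state is its own goal. Here and below, the input alphabet is part of the
instance.

Our main result determines how much accuracy must be given up to avoid the
second exponential. Suppose that all but $P^\nu$ of the $P$ goals can be
covered. Split the goals into groups of size just above $P^\nu$, and ask for one
goal from each group. This is a full coverage problem, and solving it yields
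about $P^{1-\nu}$ goals. We show that the exponent $1-\nu$ cannot be improved.
For fixed rationals $0<\mu,\nu<1$, distinguishing coverage at least $P-P^\nu$
from coverage at most $P^\mu$ is complete for the following classes. Time bounds
are written in binary.

\begin{center}
\begin{tabular}{l|c|c}
 & $\mu+\nu\le1$ & $\mu+\nu>1$, and the exact problem\\ \hline
maximal coverage & EXPTIME & 2EXPTIME\\
maximal coverage, blind & PSPACE & EXPSPACE\\
bounded time & EXPTIME & EXPSPACE\\
bounded time, blind & PSPACE & NEXPTIME
\end{tabular}
\end{center}

The same threshold separates exponential from doubly exponential worst-case
test length. The construction also shows that exponential time does not suffice
to tell $99\%$ state coverage from polylogarithmic state coverage. Finally, a
reset input brings maximal coverage back to EXPTIME, but the re-initializability
condition of~\cite{CAM} does not do so for deterministic testers.

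Later work on coverage games has concentrated on perfect information. There,
state coverage on game graphs is coNP-complete~\cite{Wang}; the effect of the
size of the goals is studied in~\cite{FH,Bose}, and coverage by several agents
in~\cite{KS}. Reachability with imperfect information is
EXPTIME-complete~\cite{Reif,CDHR}. The closest lower bounds that we know are
those of Barcel\'o, Libkin and Reutter~\cite{BLR}, who obtain
EXPSPACE-completeness and doubly exponential shortest words for regular
expressions with parameters. Their hardness, like ours, comes from running
exponentially many small automata on one word. In their setting a run uses a
single valuation of the parameters by definition. In a coverage game, a run that
pays for two valuations can mix them. Our main task is to make such mixing
useless to every run that does not pay for nearly all the goals.

The proof uses several known ideas: automata that recognize invalid
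computations~\cite{MS}, hidden fingerprints of successive configurations, as in
space-bounded interactive proofs~\cite{DS}, and extractors as
samplers~\cite{Zuck}. The idea of trying a whole family of hash functions to
stop solutions from being mixed comes from Marx's work on monotone
circuits~\cite{Marx}.

\section{Definitions}

We use the systems of~\cite{CAM}, with an observation function added.

\begin{definition}[Systems]
A \emph{system} $\Sys=(Q,\Sigma,q_\init,\Delta,\AP,\lab,\obs)$ is given by:
\begin{enumerate}
\item a finite set $Q$ of states, an initial state $q_\init$, and a finite set
$\Sigma$ of inputs;
\item a relation $\Delta\subseteq Q\times\Sigma\times Q$ in which every state
has a successor on every input;
\item a finite set $\AP$ of \emph{goals} and a labeling $\lab:Q\to2^{\AP}$;
\item a function $\obs:Q\to O$ onto a set $O$ of observations.
\end{enumerate}
We write $n=|Q|$ and $P=|\AP|$. The system is \emph{blind} if $|O|=1$. It is a
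\emph{state coverage} system if $\AP=Q$ and $\lab(q)=\{q\}$ for all $q$.
\end{definition}

\noindent{\bf Testers and runs.}
A \emph{tester} is a function $\pi:O^+\to\Sigma$. A \emph{run} of $\pi$ is a
sequence $\omega=q_0q_1\ldots$ with $q_0=q_\init$ and
$(q_i,\pi(\obs(q_0)\ldots\obs(q_i)),q_{i+1})\in\Delta$ for all $i$. For
$k\in\mathbb N\cup\{\infty\}$, let
\[
\val_k(\Sys)=\max_\pi\ \min_{\omega\text{ run of }\pi}\
\Big|\bigcup_{i\le k}\lab(q_i)\Big|,
\qquad \val(\Sys)=\val_\infty(\Sys).
\]

\noindent{\bf The coverage problems.}
Given $\Sys$ and $1\le m\le P$, the \emph{maximal coverage problem} is to decide
whether $\val(\Sys)\ge m$. For fixed rationals $0<\mu,\nu<1$, an instance of the
\emph{$(\mu,\nu)$-gap problem} is a system with $P-P^\nu>P^\mu$. The answer must
be Yes if $\val(\Sys)\ge P-P^\nu$, and No if $\val(\Sys)\le P^\mu$; otherwise
either answer is allowed. In the \emph{bounded time} versions, a number $k$ is
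also given in binary, and $\val_k$ replaces $\val$. Hardness refers to
polynomial-time many-one reductions.

\medskip\noindent{\bf Reachability.}
The case $P=m=1$ is the reachability problem. It is
EXPTIME-hard~\cite{Reif,CDHR}. For blind systems it is PSPACE-hard, by reduction
from non-universality of complete non-deterministic automata~\cite{MS}: add an
input that takes the rejecting states to the goal and the accepting states to a
sink.

\medskip\noindent{\bf Machines.}
Our Turing machines have one tape and two moves $\beta\in\{0,1\}$ in every
configuration. In an \emph{alternating} machine the odd steps are existential
and the even steps are universal. In a \emph{non-deterministic} machine all
steps are existential. A machine accepts if the existential player can force a
visit to the accepting state. Configurations are strings over a fixed alphabet
$\Lambda$, with the control state attached to the scanned cell. Each symbol of
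the successor $\nxt_\beta(x)$ is determined by $\beta$ and three adjacent
symbols of $x$. We extend this local rule arbitrarily to all strings. We use the
results of~\cite{CKS} that alternating space $s\ge\log|w|$ equals deterministic
time $2^{O(s)}$, and that alternating exponential time equals EXPSPACE.

\section{The Complexity of Maximal Coverage with Hidden Goals}

Subsection~\ref{sec:threshold} derives the main theorem from an algorithm and a
reduction. The reduction is constructed in Subsection~\ref{sec:reduction}.

\subsection{The threshold}\label{sec:threshold}

Let $\Fam$ be a family of sets of goals. A tester \emph{meets} $\Fam$ if each of
its runs visits at least one goal from every $J\in\Fam$.

\begin{lemma}\label{lem:meet}
Let $|\Fam|=r\ge1$.
\begin{enumerate}
\item If some tester meets $\Fam$, then some tester does so within $2^{nr}$
steps.
\item Whether some tester meets $\Fam$, with or without a time bound $k$, is
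decidable in time $2^{O(nr)}$ times a polynomial in the input size. For blind
systems it is decidable in space polynomial in $r$ and the input size.
\item With a time bound $k$, the question is also decidable in alternating time
polynomial in $|\Sys|$, $r$ and $k$. For blind systems the same bound holds for
non-deterministic time.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a perfect-information game whose positions are tuples
$(X_J)_{J\in\Fam}$ of subsets of $Q$. Initially $X_J=\{q_\init\}$ if
$\lab(q_\init)\cap J=\emptyset$, and $X_J=\emptyset$ otherwise. In one move the
tester picks $\sigma\in\Sigma$, the opponent picks $o\in O$, and each $X_J$
becomes
\[
\{q'\mid (q,\sigma,q')\in\Delta\text{ for some }q\in X_J,\ \obs(q')=o,\
\lab(q')\cap J=\emptyset\}.
\]
By induction, $X_J$ consists of the last states of the run prefixes that match
the observations and avoid $J$. So a tester meets $\Fam$ within $k$ steps iff it
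forces the position $(\emptyset,\ldots,\emptyset)$ within $k$ moves. By
K\"onig's lemma, a tester that meets $\Fam$ does so within a bounded number of
steps.

This is a reachability game with $2^{nr}$ positions. Backward induction finds
the least number of moves needed to win, which gives the first assertion and the
time bound in the second. For blind systems the opponent has no choices, so a
path can be guessed one position at a time, and Savitch's theorem applies.
Playing the game for $k$ moves gives the third assertion.
\end{proof}

Taking $\Fam$ to be the family of singletons shows that full coverage is in
EXPTIME, and in PSPACE for blind systems. All our lower bounds above these
classes come from the next lemma.

\begin{lemma}\label{lem:reduction}
For each alternating or non-deterministic machine $M$ there is an integer $e$
with the following property. Let $w$ be an input and let $N\ge\max(2,|w|)$ be
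such that $M$ uses at most $2^N$ cells on $w$. Let $\lambda\ge1$, $G=2^\lambda$,
$2\le j\le G$ and $K=(N\lambda)^e$. In time polynomial in $N$ and $G$ one can
build a state coverage system $\Sys$ with $G\le n\le KG$ such that:
\begin{enumerate}
\item If $M$ accepts $w$, then $\val(\Sys)\ge n-Kj$. If it accepts within $2^N$
steps, then $\val_k(\Sys)\ge n-Kj$ for $k=2^K$.
\item If $M$ does not accept $w$ within $t$ steps, where
$t\in\mathbb N\cup\{\infty\}$, then $\val_t(\Sys)\le KG/j$.
\end{enumerate}
The system has at most two observations, and it is blind if $M$ is
non-deterministic.
\end{lemma}

\begin{theorem}\label{thm:main}
The maximal coverage problem is 2EXPTIME-complete. The $(\mu,\nu)$-gap problem
is EXPTIME-complete if $\mu+\nu\le1$, and 2EXPTIME-complete if $\mu+\nu>1$. For
blind systems the same statements hold with PSPACE and EXPSPACE in place of
EXPTIME and 2EXPTIME. All the lower bounds hold for state coverage systems.
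\end{theorem}
\begin{proof}
There are two upper bounds and two lower bounds to establish.
\begin{enumerate}
\item \emph{In 2EXPTIME and EXPSPACE.}
A run visits at least $m$ goals iff it visits a goal from every set of $P-m+1$
goals. Apply Lemma~\ref{lem:meet} to the family of these sets, which has
$r\le2^P$ members.

\item \emph{In EXPTIME and PSPACE for $\mu+\nu\le1$.}
Let $a=\lfloor P^\mu\rfloor$ and $b=\lfloor P^\nu\rfloor$. For $P$ above a
constant,
\[
(a+2)\Big\lceil\frac{b+1}2\Big\rceil\le\frac P2+P^\mu+P^\nu+2\le P.
\]
Choose $a+2$ disjoint groups of $\lceil(b+1)/2\rceil$ goals, and let $\Fam$
consist of the unions of two distinct groups. If $\val(\Sys)\ge P-P^\nu$, each
run of an optimal tester misses at most $b$ goals, so this tester meets $\Fam$.
If a tester meets $\Fam$, each of its runs avoids at most one group, and so
visits at least $a+1>P^\mu$ goals. Hence Lemma~\ref{lem:meet} solves the problem
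with $r\le P^2$. For bounded $P$, the family in part~1 has bounded size.

\item \emph{EXPTIME- and PSPACE-hardness for all $\mu,\nu$.}
Take a reachability instance with $n_0$ states. Redirect all transitions out of
its goal states into a chain of $n_0^c$ new states, ending in a self-loop, and
make each state its own goal. If the original goal can be forced, then
$\val\ge n-n_0$, and otherwise $\val\le n_0$. Choose the constant $c$ large
enough that $n_0\le n^{\min(\mu,\nu)}$ and $n-n^\nu>n^\mu$.

\item \emph{2EXPTIME- and EXPSPACE-hardness for $\mu+\nu>1$.}
A language in 2EXPTIME (respectively, EXPSPACE) is accepted by an alternating
(respectively, non-deterministic) machine using $2^N$ cells, with $N$ polynomial
in $|w|$. Fix a rational $\theta$ with $1-\mu<\theta<\nu$, and put
$\delta=\min(\nu-\theta,\theta+\mu-1)>0$. Apply Lemma~\ref{lem:reduction} with
\[
\lambda=c\lceil\log_2N\rceil,\qquad j=2^{\lceil\theta\lambda\rceil}.
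\]
For a large enough constant $c$ we have $2K\le G^\delta$ and $n-n^\nu>n^\mu$.
Then
\[
Kj\le2KG^\theta\le G^\nu\le n^\nu,
\qquad KG/j\le G^{\delta+1-\theta}\le G^\mu\le n^\mu .
\]
Since $G$ is polynomial in $N$, this is a polynomial-time reduction to the gap
problem. With $m=\lfloor n^\mu\rfloor+1$ it is also a reduction to maximal
coverage.\qedhere
\end{enumerate}
\end{proof}

\noindent{\bf Hardness of approximation.}
A larger value of $\lambda$ widens the gap. The reduction is then no longer
polynomial, but it still rules out exponential time.

\begin{theorem}\label{thm:approx}
There is a constant $c$ such that no algorithm running in time
$2^{|\Sys|^{O(1)}}$ distinguishes, for all sufficiently large state coverage
systems, $\val(\Sys)\ge0.99n$ from $\val(\Sys)\le(\log_2n)^c$.
\end{theorem}
\begin{proof}
By the time hierarchy theorem, some language is decidable in time $2^{2^{|w|}}$
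but not in time $O(2^{2^{|w|/2}})$. An alternating machine accepts it using
$2^N$ cells, where $N=|w|+O(1)$. For long inputs, apply
Lemma~\ref{lem:reduction} with $\lambda=\lceil\sqrt N\rceil$ and
$j=\lfloor G/(100K)\rfloor$. Then $Kj\le n/100$ and
\[
KG/j\le200K^2\le200\lambda^{6e}\le(\log_2n)^{6e+1}.
\]
The system is built in time $2^{O(\sqrt N)}$. An algorithm for $c=6e+1$ would
decide the language in time $2^{2^{O(\sqrt N)}}$, a contradiction.
\end{proof}

\noindent{\bf Length of tests.}
The threshold also governs how long a tester must run to exceed $P^\mu$ goals.

\begin{theorem}\label{thm:length}
If $\mu+\nu\le1$, every system with $\val(\Sys)\ge P-P^\nu>P^\mu$ has
$\val_k(\Sys)>P^\mu$ for some $k\le2^{O(nP^2)}$. If $\mu+\nu>1$, there are
$\varepsilon>0$ and arbitrarily large blind state coverage systems with
$\val(\Sys)\ge n-n^\nu$, but $\val_k(\Sys)\le n^\mu$ for all
$k\le2^{2^{n^\varepsilon}}$.
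\end{theorem}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:meet}(1) to the family in part~2 of
the proof of Theorem~\ref{thm:main}. For the second, let $M$ be a deterministic
machine that, on input $1^N$ with $N$ large, runs a binary counter within $2^N$
cells and accepts after more than $t=2^{2^{N-1}}$ steps. Use both assertions of
Lemma~\ref{lem:reduction}, with the parameters from part~4 of that proof. These
give $n=N^{O(1)}$.
\end{proof}

\subsection{The reduction}\label{sec:reduction}

Fix $M,w,N,\lambda,j$ as in Lemma~\ref{lem:reduction}. We call a quantity
\emph{small} if it is bounded by a polynomial in $N\lambda$ that depends only on
$M$. We first work with $G$ abstract goals, called \emph{colors}, and turn them
into states at the end.

The idea is that the tester writes out computations of $M$, and the system keeps
coverage low by pointing to an error. To do so it evaluates two configurations,
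which ought to be equal, as polynomials at a point $c$. It has too few states to
store $c$. It therefore guesses a coordinate whenever it needs one, and pays for
the guess with a block of colors. Repeating a guess is free, but inconsistent
guesses could fake an error. We repeat the experiment in many rounds, with
different assignments of blocks to guesses. A few blocks will suffice to expose
a real error in every round. Faking an error in every round will take nearly all
the colors.

\medskip\noindent{\bf Blocks of colors.}
We use the following special case of the extractors of Guruswami, Umans and
Vadhan~\cite{GUV}. For all $\ell\ge4\lambda$ there is a function
$E:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^{2\lambda}$ with $d=O(\log\ell)$,
computable uniformly in polynomial time, with the following property. If $z$ is
uniform on a set of at least $2^{4\lambda}$ strings, and $y\in\{0,1\}^d$ is
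uniform and independent of $z$, then $E(z,y)$ is within statistical distance
$1/4$ of uniform.

\begin{lemma}\label{lem:blocks}
For $\ell\ge4\lambda$ there are sets of colors $B(z)$, for $z\in\{0,1\}^\ell$,
such that:
\begin{enumerate}
\item given $z$, a list of the elements of $B(z)$, of length at most
$(G/j)\ell^{O(1)}$ and possibly with repetitions, can be produced in space
$\ell^{O(1)}$;
\item every set $S$ of at most $G-j$ colors contains $B(z)$ for fewer than
$2^{4\lambda}$ strings $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify the colors with the field of order $2^\lambda$, and let $I$ consist of
its first $\lceil2G/j\rceil$ elements. For a pair $v=(v_1,v_2)$ of colors let
$R(v)=\{v_1+sv_2\mid s\in I\}$. Define $B(z)=\bigcup_yR(E(z,y))$. The first
assertion is immediate.

For uniform $v$, the elements $v_1+sv_2$ are uniform and pairwise independent.
The number of $s\in I$ with $v_1+sv_2\notin S$ has mean at least $2$, and its
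variance is at most its mean. By Chebyshev's inequality, $R(v)\subseteq S$ for
at most half of the pairs $v$. If $B(z)\subseteq S$, then $E(z,y)$ is such a
pair for every $y$. This cannot hold for $2^{4\lambda}$ strings $z$, by the
property of $E$.
\end{proof}

\noindent{\bf Legal words.}
Let $f$ be the least prime with $f\ge\max(2N,|\Lambda|)$. Let $\F$ be the field
of order $f$, and regard $\Lambda$ as a subset of $\F$. Put $D=8\lambda+2$ and
$\ell=D\lceil\log_2f\rceil$. Writing the points of $\F^D$ as $\ell$-bit strings,
we obtain from Lemma~\ref{lem:blocks} a block $B(z)$ for each $z\in\F^D$. Tape
cells are indexed by addresses $b\in\{0,1\}^N$.

We define words over an alphabet $\Gamma$ of size $O(fG)$. For a non-zero
\emph{direction} $h\in\F^D$ and a tuple $a=(a_1,\ldots,a_N)\in(\F^D)^N$, we use
the following pieces.
\begin{enumerate}
\item The \emph{$i$-th probe}, for $1\le i\le N$, starts with a marker letter.
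Then, for each $c\in\F$ in turn, it lists the letters $(c,g)$ for
$g\in B(a_i+ch)$.

\item A \emph{row} describes a triple $(\beta,x,y)$ with $x\in\Lambda^{2^N}$ and
$y=\nxt_\beta(x)$. It starts with a letter for the move $\beta$. Then, for each
address $b$ in order, it has the $i$-th probe for each $i$ with $b_i=1$,
followed by the letter $\langle x_b,y_b\rangle$.

\item A \emph{trial for $(h,a)$} is a non-empty sequence of rows followed by
$\$$. In its first row, $x$ is the initial configuration on $w$. In its last
row, $y$ contains the accepting state. If $M$ is alternating, the moves of the
even-numbered rows are written with two special \emph{reply letters}
$\hat0,\hat1$. All other letters are called \emph{ordinary}.
\end{enumerate}
A \emph{round for $h$} consists of one trial for each $(h,a)$, in lexicographic
order of $a$, followed by $\#$. A \emph{legal word} consists of one round for
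each direction $h$, in lexicographic order.

A \emph{break} is a pair of consecutive rows $(\beta,x,y)$ and $(\beta',x',y')$
of one trial with $y\ne x'$. Legal words may contain breaks. A trial without a
break describes an accepting computation path of $M$.

\medskip\noindent{\bf Detecting breaks.}
A \emph{colored automaton} is a non-deterministic automaton on finite words in
which each transition carries at most one color, and transitions on reply
letters carry none. The \emph{cost} of a run is the number of distinct colors on
it. Let
\[
A=(\ell+1)\,N\max_z|B(z)|.
\]
By Lemma~\ref{lem:blocks}, $A$ is at most a small multiple of $G/j$.

\begin{lemma}\label{lem:checker}
There is a colored automaton with $O(f^3)$ states such that for every legal word
$u$:
\begin{enumerate}
\item if $u$ has no break, every accepting run on $u$ costs more than $G-j$;
\item if every trial of $u$ has a break, some accepting run on $u$ costs at most
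$A$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each round the automaton selects one trial, and two consecutive rows
$(\beta,x,y)$ and $(\beta',x',y')$ in it. At the start of each probe in these
two rows it guesses an element $c\in\F$. Within that probe, its transition on
$(c',g)$ carries the color $g$ if $c'=c$. No other transition carries a color.
Thus guessing $c$ at an $i$-th probe collects exactly the block $B(a_i+ch)$.

For each address $b$, the automaton multiplies the guesses made at the probes of
that address. Call the product $p_b$ in the first row and $p'_b$ in the second;
an empty product is $1$. The automaton accumulates
\begin{equation}\label{eq:test}
\sum_by_bp_b-\sum_bx'_bp'_b ,
\end{equation}
and accepts if this value is non-zero in every round. It stores only the current
guess, the current product, the partial sum, and a constant amount of control
information.

\begin{enumerate}
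\item \emph{No break.}
Suppose that an accepting run has a color set $S$ with $|S|\le G-j$. By
Lemma~\ref{lem:blocks}, the set $Z=\{z\in\F^D\mid B(z)\subseteq S\}$ has fewer
than $2^{4\lambda}$ points. Fewer than $f2^{8\lambda}$ directions are parallel
to the difference of two distinct points of $Z$. Since $f2^{8\lambda}<f^D-1$,
some direction $h$ is parallel to no such difference.

Consider the trial $(h,a)$ that the run selects in the round for $h$. For each
$i$ there is at most one $c$ with $a_i+ch\in Z$. So the run makes the same guess
at all the $i$-th probes of the two selected rows, and hence $p_b=p'_b$ for all
$b$. Since $y=x'$, the value \eqref{eq:test} is zero, a contradiction.

\item \emph{A break in every trial.}
Fix a break in each trial $(h,a)$, with strings $y\ne x'$, and let
\[
\Phi_{h,a}(X_1,\ldots,X_N)=\sum_b(y_b-x'_b)\prod_{i:\,b_i=1}X_i .
\]
This polynomial is non-zero and has degree at most $N$. By the Schwartz--Zippel
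lemma~\cite{Schwartz}, it vanishes on at most a fraction $N/f\le1/2$ of $\F^N$.

Call a tuple $z=(z_1,\ldots,z_N)\in(\F^D)^N$ \emph{good for $h$} if there is
$c\in\F^N$ such that
\[
\Phi_{h,a}(c)\ne0,\qquad\text{where }a=(z_1-c_1h,\ldots,z_N-c_Nh).
\]
Fix $h$, and draw $z$ and $c$ uniformly and independently. For each value of
$c$, the tuple $a$ is uniform. So $a$ and $c$ are independent, and
$\Phi_{h,a}(c)\ne0$ with probability at least $1/2$. Hence at least half of all
tuples $z$ are good for $h$.

Now draw $\ell+1$ tuples independently. The probability that, for some $h$, none
of them is good is at most $f^D2^{-(\ell+1)}\le1/2$. So there is a set $W$ of at
most $\ell+1$ tuples that contains a good tuple for every direction.

In the round for $h$, take a good $z\in W$, with its $c$ and $a$. Let the run
select the fixed break of the trial $(h,a)$, and guess $c_i$ at every $i$-th
probe. Then \eqref{eq:test} equals $\Phi_{h,a}(c)\ne0$. The only blocks
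collected are $B(a_i+c_ih)=B(z_i)$. Over all rounds, this accepting run uses at
most $(\ell+1)N$ blocks.\qedhere
\end{enumerate}
\end{proof}

\noindent{\bf Enforcing legality.}
In the \emph{word game}, a tester and an opponent build a word together. At each
step the tester appends an ordinary letter, or asks the opponent to append a
reply letter, or stops. If $M$ is non-deterministic there are no reply letters,
and the tester cannot ask.

\begin{lemma}\label{lem:word}
In time polynomial in $N$ and $G$ one can build a colored automaton $\Aut$ with
a small number of states, over an extension of $\Gamma$ by ordinary letters,
such that:
\begin{enumerate}
\item If $M$ accepts $w$, the tester can ensure that the word game stops at a
word on which every accepting run costs more than $G-j$. If $M$ accepts within
$2^N$ steps, it can also ensure that the logarithm of the length of this word is
small.
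\item If $M$ does not accept $w$ within $t\le\infty$ steps, the opponent has a
strategy such that every finite word of length at most $t$ consistent with it
has an accepting run of cost at most $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Legal words are recognized by a deterministic machine $T$ that reads its input
once and uses small space. It stores $w$ and the parameters, the current $h$,
$a$, $b$ and $\beta$, the parity of the row, a few flags, and a window of three
cells with which it checks $y=\nxt_\beta(x)$. It recomputes the probes using
Lemma~\ref{lem:blocks}. It never compares two rows. We let $T$ read a letter in
one step, in which the binary code of the letter overwrites the first cells of
its work tape.

The \emph{annotation} of a legal word $u$ is the string
$C_0\gamma_1C_1\ldots\gamma_sC_s$, where $C_0,\ldots,C_s$ is the accepting
computation of $T$ on $u$. Here $\gamma_i$ is the letter read in step $i$, or a
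dummy letter if that step reads nothing. The $C_i$ are strings of a fixed small
length over a fresh alphabet of constant size.

As in~\cite{MS}, an automaton with a small number of states and no colors
accepts exactly the strings that are not annotations. It guesses one of the
following defects: an error of format, a wrong symbol in $C_0$, a last
configuration that is not accepting, a dummy letter in a reading step or an
input letter in another step, or a wrong symbol in some $C_i$ with $i\ge1$. For
the last defect it stores a position and three symbols of $C_{i-1}$, computes
the expected symbol on reading $\gamma_i$, and counts up to that position in
$C_i$. Let $\Aut$ be the union of this automaton and that of
Lemma~\ref{lem:checker}, where the latter ignores the new letters.

\begin{enumerate}
\item In every trial the tester follows an accepting strategy of $M$, asks for
the universal moves, and writes the true configurations. It inserts the
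configurations of $T$ as it goes. The result is the annotation of a legal word
without breaks, so Lemma~\ref{lem:checker}(1) applies.

If $M$ accepts within $2^N$ steps, there are fewer than $f^{D(N+1)}$ trials,
each with at most $2^N$ rows of $2^N$ cells. The length of a cell with its
probes is at most a small multiple of $G$. Between two readings, $T$ does not
repeat a configuration. The logarithm of the total length is therefore small.

\item The universal player of $M$ has a strategy that avoids acceptance for $t$
steps. View it as a function of the preceding moves, and let the opponent apply
it to the moves of the current trial. Consider a resulting word of length at
most $t$. If it is not an annotation, it is accepted at cost $0$. Otherwise each
of its trials has a break: a trial without one would be an accepting path of at
most $t$ steps that follows the universal player's strategy. So
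Lemma~\ref{lem:checker}(2) applies.\qedhere
\end{enumerate}
\end{proof}

\noindent{\bf From colors to states.}
We finally replace each color by a cycle of states. A hidden clock obliges the
tester to go once around this cycle after each letter.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
We may assume that $\Aut$ has one initial state $s_0$, and that every state has
a transition on every letter. Identify its states with the integers modulo
$\kappa$, where $\kappa$ is small. The system is defined as follows.
\begin{enumerate}
\item \emph{States and observations.}
There are $\kappa G$ \emph{colored} states $\col(g,s)$, one for each color $g$
and state $s$ of $\Aut$. Fix one of them and call it $q^*$. The other
$O(\kappa)$ states are $q_\init$, a sink $\bot$, and the states $\plain(s,o)$
and $\clock(i,o)$ for $o\in\{0,1\}$ and $0\le i\le\kappa$. The observation of
$\plain(s,o)$ and $\clock(i,o)$ is $o$. All other states have observation $0$.

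\item \emph{Inputs.}
The inputs are the ordinary letters of $\Aut$ and four new inputs
$\ask,\rot,\fin,\tour$. Every input leads from $q_\init$ to both $\plain(s_0,0)$
and $\clock(0,0)$.

\item \emph{Simulating $\Aut$.}
The following transitions leave both $\plain(s,o)$ and $\col(g,s)$.
\begin{enumerate}
\item For each transition of $\Aut$ from $s$ to $s'$ on an ordinary letter, that
letter leads to $\col(g',s')$ if the transition carries the color $g'$, and to
$\plain(s',0)$ if it carries none.
\item For each transition from $s$ to $s'$ on a reply letter $\hat\beta$, the
input $\ask$ leads to $\plain(s',\beta)$.
\item The input $\fin$ leads to $\bot$ if $s$ is accepting, and to $q^*$
otherwise.
\end{enumerate}
The input $\rot$ takes $\plain(s,o)$ to $\plain(s,0)$, and $\col(g,s)$ to
$\col(g,s+1)$. The input $\tour$ permutes all the colored states in a single
cycle.

\item \emph{The clock.}
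From $\clock(0,o)$, an ordinary letter leads to $\clock(1,0)$, the input $\ask$
leads to both $\clock(1,0)$ and $\clock(1,1)$, and $\fin$ leads to $q^*$. For
$1\le i\le\kappa$, the input $\rot$ takes $\clock(i,o)$ to
$\clock((i+1)\bmod(\kappa+1),0)$.
\end{enumerate}
Every remaining pair of a state and an input leads to $\bot$. If $M$ is
non-deterministic we omit $\ask$ and the states with observation $1$, so the
system is blind. In either case $n=\kappa G+O(\kappa)$.

Call a finite input sequence \emph{proper} if, after its first input, it
consists of segments $\gamma\,\rot^\kappa$ followed by one $\fin$, where each
$\gamma$ is an ordinary letter or $\ask$. Together with the observations that
follow its $\ask$ inputs, a proper sequence spells a word of the word game.

\smallskip\emph{First assertion.}
The tester plays the strategy of Lemma~\ref{lem:word}(1) as a proper sequence,
taking observations as replies, and then plays $\tour$ forever. A run through
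the clock reaches $q^*$ and then visits all colored states. So does a run that
simulates a rejecting run of $\Aut$. Any other run simulates an accepting run of
$\Aut$, which has more than $G-j$ colors. For each of these colors $g$, the
inputs $\rot^\kappa$ take the run through all $\kappa$ states $\col(g,\cdot)$
and back to where it was. Thus every run misses at most $\kappa j+O(\kappa)$
states. If the word spelled is $u$, this coverage is reached within
$(\kappa+1)|u|+\kappa G+2$ steps.

\smallskip\emph{Second assertion.}
Fix a tester. Consider its run through the clock in which each $\ask$ is
answered by the opponent's strategy from Lemma~\ref{lem:word}(2). If the inputs
do not complete a proper sequence within $t$ steps, this run visits no colored
state in that time, and covers $O(\kappa)$ states.

Otherwise the proper sequence spells a word $u$ of length at most $t$, and
$\Aut$ has an accepting run on $u$ of cost at most $A$. Simulating that run in
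$\Sys$ gives the same observations as the clock run until $\fin$ is played. The
tester therefore supplies the same inputs, and the simulation is one of its
runs. It ends in $\bot$ and visits at most $\kappa A+O(\kappa)$ states.

\smallskip
Since $\kappa$ is small and $A$ is at most a small multiple of $G/j$, all the
bounds of the lemma hold once $e$ is large enough.
\end{proof}

\section{The Complexity of Hidden Coverage in Bounded Time}

A time bound changes the classes above the threshold, but leaves the threshold
where it is.

\begin{theorem}\label{thm:bounded}
The bounded time coverage problem is EXPSPACE-complete. Its $(\mu,\nu)$-gap
version is EXPTIME-complete if $\mu+\nu\le1$, and EXPSPACE-complete if
$\mu+\nu>1$. For blind systems the same statements hold with PSPACE and NEXPTIME
in place of EXPTIME and EXPSPACE. All the lower bounds hold for state coverage
systems.
\end{theorem}
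\begin{proof}
We adapt the proof of Theorem~\ref{thm:main}.
\begin{enumerate}
\item \emph{Membership.}
We use the same families $\Fam$. For the exact problem, both $r$ and $k$ are at
most exponential in the input size. Lemma~\ref{lem:meet}(3) gives alternating
exponential time, which is EXPSPACE, and it gives NEXPTIME for blind systems.
For $\mu+\nu\le1$ we have $r=O(P^2)$, and Lemma~\ref{lem:meet}(2) applies.

\item \emph{Hardness.}
In the reduction from reachability, take $k=2^{n_0}+n$, which suffices by
Lemma~\ref{lem:meet}(1). For $\mu+\nu>1$ and for the exact problem, start from
an alternating or non-deterministic machine that runs for fewer than $2^N$
steps, with $N$ polynomial in $|w|$. Apply Lemma~\ref{lem:reduction} with the
same $\lambda$ and $j$ as in part~4 of that proof. The bound $k=2^K$ has
polynomially many bits.\qedhere
\end{enumerate}
\end{proof}

\section{Extensions}

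Re-initialization and randomization both play a part in~\cite{CAM}. We close by
examining what they do when the goals are hidden.

\paragraph{Re-initializable Systems.}
A \emph{reset input} leads from every state to $q_\init$ and nowhere else. A
weaker condition is \emph{controllable recurrence}~\cite{CAM}: from every
reachable state, a tester that sees the states can force a return to $q_\init$.
With hidden goals, the two conditions are an exponential apart.

\begin{theorem}\label{thm:reset}
For systems with a reset input, maximal coverage is EXPTIME-complete, and
PSPACE-complete in the blind case. For controllably recurrent systems it is
2EXPTIME-complete, and EXPSPACE-complete in the blind case.
\end{theorem}
\begin{proof}
We treat the two conditions in turn.
\begin{enumerate}
\item \emph{Reset input.}
Suppose that for each $J\in\Fam$ some tester meets $\{J\}$. By
Lemma~\ref{lem:meet}, we may assume that each does so within $2^n$ steps.
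Running these testers one after another, separated by resets, meets $\Fam$. The
converse is trivial. So it suffices to go through the sets $J$ of size $P-m+1$
and apply Lemma~\ref{lem:meet} to each with $r=1$.

For hardness, add a reset input to a reachability instance. In the game of
Lemma~\ref{lem:meet}, this input lets the opponent return from any non-empty
position to the initial one. It therefore does not change the winner.

\item \emph{Controllable recurrence.}
Only hardness needs proof. In the system of Lemma~\ref{lem:reduction}, replace
$\bot$ by two states $\bot_0,\bot_1$ with observation $0$. Every transition into
$\bot$, including its self-loops, now leads to both. Add inputs $\back_0$ and
$\back_1$. The input $\back_i$ takes $\bot_i$ to $q_\init$, and takes every
other state to both $\bot_0$ and $\bot_1$. A tester that sees the states can
return to $q_\init$ within two steps.

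The first assertion of Lemma~\ref{lem:reduction} is unaffected. For the second,
consider a run that used to enter $\bot$. If all later observations are $0$, the
tester's later inputs are determined. The run can then stay in
$\{\bot_0,\bot_1\}$ forever, by being in $\bot_{1-i}$ whenever $\back_i$ is
played. Its coverage grows by at most one.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Randomized Testers.}
Suppose that the tester may toss coins which the system cannot foresee, and must
reach the required coverage with probability~$1$. The 2EXPTIME and EXPSPACE
lower bounds of Theorem~\ref{thm:main} still hold. To see this, assume that $M$
does not accept $w$, and let the system take the clock branch and reply as in
Lemma~\ref{lem:word}(2). If with positive probability no proper sequence is
completed, coverage is low with positive probability. Otherwise some particular
proper sequence has positive probability. The system can then follow the cheap
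accepting run for that sequence instead, for as long as the inputs agree with
it. The observations are the same, so coverage is again low with positive
probability.

In contrast, the second part of Theorem~\ref{thm:reset} depends on the tester
being deterministic. In a controllably recurrent system, a tester that sees the
states can attain its optimal coverage from any reachable state in a bounded
number of steps. Uniformly random inputs imitate this tester with probability
bounded away from zero, and so attain the same coverage almost surely. This is
the randomized strategy used in~\cite{CAM}, and it needs no observations.

\end{document}
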